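# How many ancestors does the Wright–Fisher diffusion need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard exact sampler for the neutral Wright–Fisher diffusion at time $t$ sees the initial allele frequencies only through the types of about $2/t$ random individuals, the ancestors in Kingman's coalescent. We ask how many individuals any sampler with this kind of access must inspect. For finitely many alleles with positive parent-independent mutation rates and fixed selection of gradient form, at least $(\kappa-o(1))/t$ are needed as $t\to0$. Here $\kappa\in[1,2]$ is an explicit function of the smallest initial frequency, equal to $2$ only when an allele is absent. In the neutral model one sampler attains this bound in mean at every starting point, and we also find the sharp constant when an exponentially small error is allowed. With or without selection, one construction of the entire path attains the bound almost surely at every interior starting point. By contrast, for the Fleming–Viot process with parent-independent mutation and haploid selection, a lazy exploration of the ancestral selection graph is optimal in mean at every $t$, provided that some type of maximal fitness is absent and cannot arise by mutation.

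## 1. Introduction

Exact simulation of the Wright–Fisher diffusion is now a working tool for inference from allele frequency data, and it is built on genealogy. Consider $d\ge2$ alleles whose frequencies $X_t$ move in $\Delta=\{x\in[0,1]^d:\sum_i x_i=1\}$ with generator

$$\frac12\sum_{i,j}a_{ij}(x)\partial_i\partial_j+\sum_i\Big[\frac{\theta_i-\theta x_i}{2}+\sum_j a_{ij}(x)\partial_jw(x)\Big]\partial_i,\qquad a_{ij}(x)=x_i(\delta_{ij}-x_j).\tag{1}$$

Except in Section 5, we fix mutation parameters $\boldsymbol\theta=(\theta_1,\dots,\theta_d)$ with all $\theta_i>0$, put $\theta=\sum_i\theta_i$, and fix a selection potential $w\in C^2(\mathbb R^d)$. Quadratic $w$ gives diploid selection. For $d=2$, (1) is the class treated by Jenkins and Spanò (2017, Proposition 6).

Let $f(x,y;t)$ be the transition density with respect to $dy_1\cdots dy_{d-1}$. In the neutral case $w=0$,

$$f(x,y;t)=\sum_{n\ge0}\mathbb P(A(t)=n)\sum_{|\mathbf j|=n}\mathcal M_n(\mathbf j\mid x)\,\mathcal D_{\boldsymbol\theta+\mathbf j}(y)\tag{2}$$

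(Ethier and Griffiths, 1993). Here $\mathcal M_n$ is the multinomial mass function, $\mathcal D$ is the Dirichlet density, and $A$ is the death process which enters from infinity and leaves $j$ at rate $j(j+\theta-1)/2$. This gives the following scheme of Griffiths and Li (1983), which Jenkins and Spanò (2017) showed how to run without error.

> **Algorithm 1** (the coalescent sampler).
> 1. Draw $A(t)$.
> 2. Read the types of $A(t)$ independent individuals from $x$, obtaining counts $\mathbf j$.
> 3. Return $Y\sim\mathcal D_{\boldsymbol\theta+\mathbf j}$.

Algorithm 1 never uses the value of $x$. It needs only a finite sample from the initial population, of size $A(t)\sim2/t$ as $t\to0$ (Griffiths, 1984). Is this number forced by the diffusion, or does it belong only to the genealogy by which we usually represent it?

To our knowledge the question has not been considered. Later simulation methods (García-Pareja, Hult and Koski, 2021; Sant et al., 2023; Sant, Jenkins and Ruggiero, 2026) take $x$ as known. Simulation from samples of an unknown distribution is the subject of *Bernoulli factories* (Keane and O'Brien, 1994; Nacu and Peres, 2005; Morina et al., 2022). There, lower bounds have been derived from estimation theory, notably the Cramér–Rao inequality (Mendo, 2019). Koskela, Łatuszyński and Spanò (2024) use Bernoulli factories for the *drift* of a Wright–Fisher diffusion in order to construct dual processes. Closest in spirit, Cordero, Hummel and Schertzer (2022) seek minimal ancestral structures among the branching and coalescing systems that realize a given polynomial drift. We minimize over all samplers, genealogical or not, in four stages.

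1. Every exact sampler for (1) reads at least $(\kappa(x_*)-o(1))/t$ individuals with high probability, where $x_*=\min_ix_i$ and $\kappa$ is explicit (Section 2).
2. For $w=0$ the bound is attained in mean, at all $x$ simultaneously (Section 3).
3. For general $w$ and interior $x$ it is attained almost surely by a single construction of the whole path (Section 4).
4. For a Fleming–Viot process with haploid selection in which a fittest type is absent and cannot arise by mutation, a genealogical sampler is optimal in mean at every $t$ (Section 5).

Matching the variance $ta(x)$ of $X_t$ suggests that $1/t$ individuals should suffice. Except for two equally frequent alleles they do not, and the obstruction in stage 1 comes from large deviations. A sample from a distant population $z$ occasionally looks like a sample from $x$. The sampler must not be misled more often than the diffusion really travels from $z$ to $x$. The change of measure that makes this precise is classical in sequential analysis (e.g. Lai and Robbins, 1985).

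For stage 2 we show that this is the only obstruction, by fitting a cheap proposal underneath the transition density at every starting point at once. For stage 3 we generate the path backwards towards time zero, and the costs of the successive bridges telescope. Stage 4 rests on the observation that every individual read by the genealogical sampler would, if it had the missing type, leave descendants at time $t$.

Throughout we count only the individuals read; arithmetic and auxiliary randomness are free. Section 6 discusses what remains open, and all proofs are in Section 7.

## 2. A lower bound for every sampler

### 2.1. Samplers

Under $\mathbb P_x$, let $\xi_1,\xi_2,\dots$ be independent types with law $x$, and let $U$ be an independent uniform variable. Put $\mathcal F_n=\sigma(U,\xi_1,\dots,\xi_n)$. A *sampler* consists of a stopping time $N$, almost surely finite under every $\mathbb P_x$, and an $\mathcal F_N$-measurable output $Y$. Its rules may depend on $t$ and on the model, but not on $x$.

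For $r\in(0,\infty]$, the sampler has *accuracy $r$* at time $t$ if, for every $x\in\Delta$, the law of $Y$ under $\mathbb P_x$ is within total variation distance $e^{-r/t}$ of $f(x,\cdot\,;t)$. Accuracy $\infty$ means that the sampler is exact.

### 2.2. The constant

Define

$$\phi(x,z)=\arccos\sum_i\sqrt{x_iz_i},\qquad I(x,z)=2\phi(x,z)^2,\qquad \mathrm{KL}(x\|z)=\sum_ix_i\log\frac{x_i}{z_i}.$$

The angle $\phi$ is a metric on $\Delta$, and $I$ is the small-time rate function of the diffusion (Lemma 3). For $0\le\alpha\le\pi/4$ let

$$J_\alpha(\phi)=2\sin^2\!\alpha\,\log\frac{\sin\alpha}{\sin(\alpha+\phi)}+2\cos^2\!\alpha\,\log\frac{\cos\alpha}{\cos(\alpha+\phi)},$$

with $0\log0=0$, and set

$$\kappa_r(\sin^2\alpha)=\sup_{0<\phi<\pi/2-\alpha}\frac{2\phi^2\wedge r}{J_\alpha(\phi)},\qquad\kappa=\kappa_\infty.\tag{3}$$

The next result plays the same role for $\phi$ that the distribution-dependent Pinsker inequality of Ordentlich and Weinberger (2005) plays for total variation.

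**Proposition 1.** *For every $d\ge2$, $x\in\Delta$ and $r\in(0,\infty]$,*

$$\sup_{z\ne x}\frac{I(x,z)\wedge r}{\mathrm{KL}(x\|z)}=\kappa_r(x_*).\tag{4}$$

*The function $\kappa_r$ is continuous and nonincreasing on $[0,\frac12]$, with $\kappa_r(0)=2$, $\kappa_r(\frac12)=1$, and $1<\kappa_r<2$ in between. For each $p>0$, $\kappa_r(p)\downarrow1$ as $r\downarrow0$.*

Some values of (3), to two decimals, are as follows.

| $p$ | $1/2$ | $1/4$ | $1/10$ | $1/100$ | $1/1000$ | $0$ |
|---|---|---|---|---|---|---|
| $\kappa(p)$ | 1 | 1.05 | 1.17 | 1.49 | 1.72 | 2 |

**Theorem 1.** *Consider the diffusion (1). Let $x\in\Delta$, $r\in(0,\infty]$ and $0<b<\kappa_r(x_*)$. There is $\gamma>0$ such that, for all sufficiently small $t$, every sampler of accuracy $r$ at time $t$ satisfies*

$$\mathbb P_x(N\le b/t)\le e^{-\gamma/t}.$$

If the law of $N$ does not depend on $x$, we may apply the theorem at a boundary point and take any $b<2$. Kingman's $2/t$ is therefore asymptotically optimal among samplers that choose their sample size before seeing any types. Any saving has to come from adaptivity.

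## 3. Simulating the neutral transition from fewer individuals

### 3.1. An early exit

Fix $p\in(0,1/d]$, $\epsilon>0$, $r\in(0,\infty]$ and $\lambda\in[0,1)$, and let $v\in\Delta$. In this section $\lambda=0$ and $v$ plays no part; the general case is needed in Section 4. For small $t$ put

$$L=\log\frac1t,\qquad m=\Big\lceil\frac{(1-\lambda)(\kappa_r(p)+\epsilon)}{t}\Big\rceil,\qquad\tau=(1-\lambda)t-\frac{(1-\lambda)^2}{m}.$$

Since $\kappa_r\ge1$, the number $\tau$ is positive and of order $t$.

> **Algorithm 2** (early exit).
> 1. Read $m$ individuals, with empirical frequencies $\hat x$. Fail if $\hat x_*<p$, or if $\lambda>0$ and $|\hat x-v|>\sqrt t\,L$.
> 2. Draw $\zeta\sim N(0,\tau a(\hat x))$. Fail if $|\zeta|>\sqrt t\,L$.
> 3. Fail with probability $t^{1/3}$. Otherwise return $Y=(1-\lambda)\hat x+\lambda v+\zeta$.

Let $G(z,y)$ be the subprobability density of the returned value under $\mathbb P_z$. Let $G^R(z,y)$ be the same density when the individuals are drawn without replacement from an urn of $R$ balls with proportions $z$. The mass function of the counts in $n$ draws from this urn is denoted by $\mathcal M^R_n(\mathbf j\mid z)$.

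### 3.2. Correcting a failure

After a failure we enlarge the sample and regard the individuals already read as draws from the larger sample. Nested samples are used in this way by Nacu and Peres (2005) and Łatuszyński et al. (2011). Take $R=\lceil t^{-5/4}\rceil$ and define

$$K(z,y)=\sum_{n\le R}\mathbb P(A(t)=n\mid A(t)\le R)\sum_{|\mathbf j|=n}\mathcal M_n^R(\mathbf j\mid z)\,\mathcal D_{\boldsymbol\theta+\mathbf j}(y).\tag{5}$$

This is the output density of Algorithm 1 when it is run inside the urn.

**Proposition 2.** *Fix $p,\epsilon,r$ and let $\lambda=0$. For all sufficiently small $t$,*

$$G^R(z,y)\le K(z,y)\vee e^{-r/t}$$

*for every interior $y$ and every $z\in\Delta$ with $Rz\in\mathbb Z^d$.*

> **Algorithm 3** (neutral transition).
> 1. With probability $\mathbb P(A(t)>R)$, return the output of Algorithm 1 conditioned on $A(t)>R$.
> 2. Otherwise run Algorithm 2 with $\lambda=0$, and return its output if it succeeds.
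> 3. If it fails, continue until $R$ individuals have been read in all, with empirical frequencies $z$. Return $Y$ with density proportional to $(K(z,y)-G^R(z,y))^+$.

For small $t$, Algorithm 3 has accuracy $r$ at every $x$, whatever the fixed value of $p$. It is cheap when $x_*$ is slightly larger than $p$. Choosing $p$ from a small pilot sample gives the following.

**Theorem 2.** *Let $w=0$ and $r\in(0,\infty]$. There are samplers of accuracy $r$, one for each $t>0$, such that*

$$\lim_{t\to0}t\,\mathbb E_x[N]=\kappa_r(x_*)\qquad\text{for every }x\in\Delta.$$

With two equally frequent alleles, exact simulation thus needs only half as many individuals as the coalescent supplies. At any interior point, accuracy $r$ with $r$ small costs little more than $1/t$, whereas exactness costs $\kappa(x_*)/t$.

## 4. Simulating a whole path, with selection

A *path sampler* consists of a continuous process $(Y_t)_{t>0}$ and almost surely finite stopping times $N_t$, nonincreasing in $t$, with two properties. The segment $(Y_s)_{s\ge t}$ is $\mathcal F_{N_t}$-measurable, and under each $\mathbb P_x$ the process $Y$ has the law of the diffusion started at $x$. In the neutral model the lookdown construction (Donnelly and Kurtz, 1996) is a path sampler with $tN_t\to2$.

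**Theorem 3.** *Consider the diffusion (1).*

*(i) Every path sampler satisfies $\liminf_{t\to0}tN_t\ge\kappa(x_*)$, $\mathbb P_x$-almost surely, for every $x\in\Delta$.*

*(ii) There is a path sampler for which $tN_t\to\kappa(x_*)$, $\mathbb P_x$-almost surely, for every $x$ with $x_*>0$.*

So at every interior point there is a representation of the diffusion whose dependence on the initial population comes down from infinity strictly faster than Kingman's coalescent.

The construction runs backwards. Given $X_s=v$ and the path after time $s$, the density of $X_t$ at $t=\lambda s$, for a diffusion started at $z$, is

$$h(z,y)=\frac{f(z,y;t)f(y,v;s-t)}{f(z,v;s)}.\tag{6}$$

We first try Algorithm 2 on fresh individuals. Its cost is about $(\kappa(p)+\epsilon)(1/t-1/s)$, which telescopes over successive steps.

**Proposition 3.** *Fix $p,\epsilon$ and $\lambda\in(0,1)$, and let $r=\infty$. For all sufficiently small $t$, with $s=t/\lambda$,*

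$$G(z,y)\le(1-\tfrac12t^{1/3})\,h(z,y)$$

*for every $z\in\Delta$ and all interior $y$ and $v$.*

The rare failures are handled by an adaptation to densities of the argument of Keane and O'Brien (1994).

**Lemma 1.** *Let $g(z,\cdot)$, $z\in\Delta$, be probability densities on the interior of $\Delta$. Suppose that $z\mapsto g(z,y)$ is continuous and strictly positive on $\Delta$ for each $y$. Then there is a sampler whose output has density $g(x,\cdot)$ under every $\mathbb P_x$.*

## 5. Simulating the Fleming–Viot process

Now let $(\mu_t)$ be the Fleming–Viot process on a Polish type space $E$ (Ethier and Kurtz, 1993). Mutations occur at rate $\theta/2\ge0$ and produce types with law $P_0$. Type $e$ has haploid fitness $\sigma\chi(e)/2$, where $\sigma\ge0$ and $\chi:E\to[0,1]$ is measurable. Samplers are defined as before, with $\xi_i\sim\mu$, and an exact sampler must return the law of $\mu_t$ for every initial measure $\mu$.

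We use the ancestral selection graph (Krone and Neuhauser, 1997; Donnelly and Kurtz, 1999). Start $n$ lines, the *leaves*, at time $t$ and follow them backwards.

- Each pair of lines merges at rate $1$.
- Each line ends at rate $\theta/2$ in a mutation, which carries an independent type with law $P_0$.
- Each line branches at rate $\sigma/2$ into an *incoming* and a *continuing* line. The branching carries an independent uniform mark $V$.

The lines reaching time $0$, the *roots*, receive independent types with law $\mu$. Types then pass forwards in time. At a branching the incoming type $e'$ is inherited if $V\le\chi(e')$, and the continuing type is inherited otherwise. The graphs are consistent in $n$, and the leaf types have the law of a sample of size $n$ from $\mu_t$.

> **Algorithm 4** (lazy exploration).
> 1. Draw the graph with leaves $1,2,\dots$, without the types of its roots.
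> 2. Determine the type of each leaf in turn, by recursion. At a branching, evaluate the incoming line first, and evaluate the continuing line only if the incoming type is not inherited. Read a new individual whenever a root is reached for the first time.
> 3. Return the limiting empirical measure of the leaf types.

The idea of ignoring lines that can no longer be ancestral goes back to Slade (2000) and Fearnhead (2002). Let $N^\star$ be the number of individuals read by Algorithm 4. For $\sigma=0$ it is $A(t)$, as in Algorithm 3 of Jenkins and Spanò (2017).

**Theorem 4.** *Algorithm 4 is an exact sampler, and $\mathbb E_\mu[N^\star]<\infty$. Suppose that some $e\in E$ satisfies $\chi(e)=1$ and $\mu(\{e\})=\theta P_0(\{e\})=0$. Then for every $t>0$ and every exact sampler,*

$$\mathbb E_\mu[u^N]\le\mathbb E_\mu[u^{N^\star}]\quad(0<u<1),\qquad\text{and hence}\qquad\mathbb E_\mu[N]\ge\mathbb E_\mu[N^\star].$$

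The hypothesis holds for every $\mu$ if $\{\chi=1\}$ is uncountable. In particular, for the neutral process on an uncountable type space (take $\chi\equiv1$), no exact sampler improves on the coalescent in mean at any time or any initial state.

## 6. Discussion

Whether the coalescent is the most economical description of the past depends on which types are missing. It is optimal for the neutral Fleming–Viot process on an uncountable type space, and asymptotically optimal on the boundary of a finite simplex. When all of finitely many alleles are present it is wasteful by the factor $2/\kappa(x_*)$. Since $x_*\le1/d$, this factor tends to $1$ as the number of alleles grows.

Our results concern information. We make no claim that the correction steps in Algorithm 3 and Lemma 1 are fast to compute. We have also not proved a bound on the mean cost of the path sampler, and Theorem 3(ii) says nothing about its cost at boundary points. It would be interesting to know whether the speed $\kappa(x_*)/t$ is realized by a natural Markovian particle system, and what replaces $\kappa$ when selection is of order $1/t$ and every allele is present.

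## 7. Proofs

Outside the proof of Theorem 4, $t$ is small and $A=A(t)$. Positive constants $c,C$ may change from line to line. They depend on the model and on fixed parameters such as $p,\epsilon,\lambda,r$, but not on $t$. Write $\Delta_p=\{x\in\Delta:x_*\ge p\}$.

We use the following elementary facts, where $|\mathbf j|=n$ and $b_{(n)}$ is the rising factorial:

$$(n+1)^{-d}e^{-n\mathrm{KL}(\mathbf j/n\|z)}\le\mathcal M_n(\mathbf j\mid z)\le e^{-n\mathrm{KL}(\mathbf j/n\|z)},\tag{7}$$

$$\mathcal M_n^R(\mathbf j\mid z)=\frac{\mathcal M_n(\mathbf j\mid z)\,\mathcal M_{R-n}(Rz-\mathbf j\mid z)}{\mathcal M_R(Rz\mid z)},\tag{8}$$

$$\mathcal D_{\boldsymbol\theta+\mathbf j}(y)=\mathcal D_{\boldsymbol\theta}(y)\,\omega(\mathbf j)\,\mathcal M_n(\mathbf j\mid y),\qquad\omega(\mathbf j)=\frac{\theta_{(n)}}{n!}\prod_i\frac{j_i!}{(\theta_i)_{(j_i)}}.\tag{9}$$

Since $b_{(n)}/n!\sim n^{b-1}/\Gamma(b)$, we have $(n+2)^{-C}\le\omega(\mathbf j)\le(n+2)^C$. The coefficients of (1) are bounded, so the exponential martingale inequality gives, uniformly in the starting point $x$,

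$$\mathbb P(|X_t-x|>\delta)\le Ce^{-c\delta^2/t}\qquad(\delta\ge Ct).\tag{10}$$

**Proof of Proposition 1.** Suppose that $\sin^2\alpha\le x_*$, that $\phi=\phi(x,z)>0$, and that $\mathrm{KL}(x\|z)<\infty$. We claim that

$$\phi<\pi/2-\alpha\qquad\text{and}\qquad\mathrm{KL}(x\|z)\ge J_\alpha(\phi).\tag{11}$$

Let $u$ be the positive random variable equal to $u_i=\sqrt{z_i/x_i}$ with probability $x_i$. Then $\mathbb Eu=\cos\phi$ and $\mathrm{KL}(x\|z)=-2\mathbb E\log u$. For $\alpha=0$, (11) follows from Jensen's inequality.

For $\alpha>0$ we also have $\mathbb Eu^2=1$, so $u$ has variance $\sin^2\phi$. The covariance of $u$ with the indicator of the $i$th outcome is $x_i(u_i-\cos\phi)$, which is at most $\sin\phi\sqrt{x_i(1-x_i)}$ by Cauchy–Schwarz. Hence

$$u\le\cos\phi+\sin\phi\cot\alpha=\frac{\sin(\alpha+\phi)}{\sin\alpha}=:u_+.$$

Put $u_-=\cos(\alpha+\phi)/\cos\alpha<u_+$. The law with masses $\sin^2\alpha$ at $u_+$ and $\cos^2\alpha$ at $u_-$ has the same first two moments as $u$. Therefore $0<\mathbb E[u(u_+-u)]=\cos^2\!\alpha\;u_-(u_+-u_-)$. This gives $u_->0$, that is, $\phi<\pi/2-\alpha$.

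Let $Q$ be the quadratic that is tangent to $\log$ at $u_-$ and agrees with it at $u_+$. The third derivative of $\log$ is positive, so $\log u-Q(u)$ has the sign of $(u-u_-)^2(u-u_+)\le0$. Thus

$$\mathbb E\log u\le\mathbb EQ(u)=\sin^2\!\alpha\,\log u_++\cos^2\!\alpha\,\log u_-=-\tfrac12J_\alpha(\phi),$$

which proves (11).

When $\sin^2\alpha=x_*$, equality is attained for each admissible $\phi$: raise a smallest coordinate of $x$ to $\sin^2(\alpha+\phi)$ and scale the others proportionally. This proves (4). Combined with (11), it also shows that $\kappa_r$ is nonincreasing and that $J_\alpha\ge J_0$.

Next, $J_0(\phi)=-2\log\cos\phi>\phi^2$ and $J_{\pi/4}(\phi)=-\log\cos2\phi>2\phi^2$, and in both cases the ratio of the two sides tends to $1$ as $\phi\to0$. This gives $\kappa_r(0)=2$ and $\kappa_r(\frac12)=1$. Locally uniformly in $\alpha>0$,

$$J_\alpha(\phi)=2\phi^2-\tfrac43\phi^3\cot2\alpha+O(\phi^4),$$

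so $\kappa_r>1$ on $(0,\frac12)$. The ratio in (3) extends to a jointly continuous function on $\alpha>0$, $0\le\phi\le\pi/2$, with value $1$ at $\phi=0$ and value $0$ for $\phi\ge\pi/2-\alpha$. Hence $\kappa_r$ is continuous and less than $2$ on $(0,\frac12]$. It is continuous at $0$ because it is lower semicontinuous and bounded by $2$.

Finally $J_\alpha$ is increasing, so the supremum in (3) may be restricted to $2\phi^2\le r$. This gives the limit as $r\downarrow0$. ∎

**Lemma 2.** *We have $\mathbb P(A>n)\le2e^{-cn^2t}$ for $n\ge8/t$, and $\mathbb P(|A-2/t|>t^{-1/2}L^3)\le e^{-cL^6}$. If $A'$ is the corresponding variable for $\theta=1$ and $k\ge\theta$ is an integer, then $A'-k\le A\le A'+1$ in the stochastic order.*

*Proof.* Put $\beta_j=j(j+\theta-1)/2$. Then $\{A\le n\}=\{T_n\le t\}$, where $T_n$ is a sum of independent exponential variables with rates $\beta_j$, $j>n$. We have $\mathbb ET_n=2/n+O(n^{-2})$ and, for $|u|\le n^2/4$,

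$$\log\mathbb Ee^{u(T_n-\mathbb ET_n)}\le\sum_{j>n}u^2/\beta_j^2\le Cu^2n^{-3}.$$

Hence $\mathbb P(|T_n-\mathbb ET_n|\ge\delta)\le2\exp(-c\min(n^3\delta^2,n^2\delta))$. For the first bound take $\delta=t/2$. For the second take $n$ next to $2/t\pm t^{-1/2}L^3$ and $\delta=ct^{3/2}L^3$. The ordering follows from $(j-1)^2\le2\beta_j\le(j+k)^2$. ∎

In particular $t\,\mathbb EA\to2$, and for any fixed $C$,

$$\mathbb E[(A+2)^C;A>L/t]\le e^{-cL^2/t},\qquad\mathbb E[(A+2)^C;|A-2/t|>t^{-1/2}L^3]\le e^{-cL^6}.\tag{12}$$

Sharper forms of the next estimate are known for special values of $\boldsymbol\theta$ (Nowak, Sjögren and Szarek, 2021). We need all $\theta_i>0$, and give a direct proof.

**Lemma 3.** *We can write $f(z,y;t)=\mathcal D_{\boldsymbol\theta}(y)\psi_t(z,y)$, where $\psi_t$ is continuous and strictly positive on $\Delta^2$. For each $\rho_0>0$ there is $C$ such that, for small $t$,*

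$$t^C\le\psi_t(z,y)\,e^{I(z,y)/t}\le t^{-C}\qquad\text{whenever }\cos\phi(z,y)\ge\rho_0.$$

Note that $\cos\phi(z,y)\ge\sqrt{y_*}$ for every $z$.

*Proof.* First let $w=0$, and put $\rho=\cos\phi(z,y)$. By (2) and (9),

$$\psi_t(z,y)=\sum_n\mathbb P(A=n)\sum_{|\mathbf j|=n}\omega(\mathbf j)\mathcal M_n(\mathbf j\mid z)\mathcal M_n(\mathbf j\mid y).$$

The series converges uniformly and its first term is positive. The multinomial theorem gives $\sum_{\mathbf j}\sqrt{\mathcal M_n(\mathbf j\mid z)\mathcal M_n(\mathbf j\mid y)}=\rho^n$. There are at most $(n+1)^d$ terms, so

$$(n+1)^{-d}\rho^{2n}\le\sum_{\mathbf j}\mathcal M_n(\mathbf j\mid z)\mathcal M_n(\mathbf j\mid y)\le\rho^{2n}.$$

Jensen's inequality gives $\mathbb E\rho^{2A}\ge e^{-C/t}$, so by (12) the terms with $n>L/t$ are negligible. Thus $\psi_t(z,y)$ lies within factors $t^{\pm C}$ of $\mathbb E\rho^{2A}$. By Lemma 2 the latter lies within constant factors of $\mathbb E\rho^{2A'}$, which depends on neither $d$ nor $\boldsymbol\theta$.

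It therefore suffices to treat one example for each $\phi$. Take $d=2$, $\theta_1=\theta_2=\frac12$, $z=(\sin^2\phi,\cos^2\phi)$ and $y=(0,1)$. The first coordinate of $X$ is then $\sin^2(B/2)$, where $B$ is Brownian motion started at $2\phi$ and reflected at $0$ and $\pi$ (see Jenkins and Spanò, 2017, Section 4.1). The method of images gives

$$\psi_t(z,y)=\sqrt{2\pi/t}\,\sum_{k\in\mathbb Z}e^{-2(\phi+k\pi)^2/t}.$$

For $0\le\phi\le\pi/2$ the sum lies between $e^{-2\phi^2/t}$ and $Ce^{-2\phi^2/t}$, as required.

For general $w$, Girsanov's theorem gives the density $\exp\{w(X_t)-w(z)-\int_0^tW(X_u)\,du\}$ relative to the neutral law. Here $W=\mathcal L_0w+\frac12\nabla w^{\mathsf T}a\nabla w$ is bounded, $\mathcal L_0$ being the neutral generator.

Let $P_t$ be the neutral semigroup and $Q_t$ its Feynman–Kac perturbation by $W$. The kernel $P_\delta Q_{t-2\delta}P_\delta$ has a jointly continuous density relative to $\mathcal D_{\boldsymbol\theta}$. It lies within factors $e^{\pm2\delta\|W\|_\infty}$ of $Q_t$, and of the corresponding kernels for smaller $\delta$. These densities therefore converge uniformly, as $\delta\to0$, to a continuous density of $Q_t$. With $f_0$ the neutral density, we obtain

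$$f(z,y;t)=e^{w(y)-w(z)+O(t)}f_0(z,y;t)\tag{13}$$

uniformly in $z$ and $y$, and the lemma follows. ∎

**Proof of Theorem 1.** By (4) there is $z$ with $b\,\mathrm{KL}(x\|z)<I(x,z)\wedge r$. Write $D=\mathrm{KL}(x\|z)<\infty$. Choose $\delta>0$ so small that every $y$ in $B=\{y\in\Delta:|y-x|\le\delta\}$ satisfies

$$\cos\phi(z,y)\ge\delta\qquad\text{and}\qquad I(z,y)\wedge r\ge b(D+\delta)+\delta.$$

Let $n=\lfloor b/t\rfloor$ and $S=\sum_{k\le n}\log(x_{\xi_k}/z_{\xi_k})$. The event $\{N\le n,\,Y\in B\}$ belongs to $\mathcal F_n$, so

$$\mathbb P_x(N\le n)\le\mathbb P_x(Y\notin B)+\mathbb P_x(S>n(D+\delta))+e^{n(D+\delta)}\mathbb P_z(Y\in B).$$

The first term is exponentially small in $1/t$ by (10) and the accuracy at $x$. So is the second, by Hoeffding's inequality. Lemma 3 and the accuracy at $z$ bound the third by $t^{-C}e^{-\delta/t}$. ∎

For the upper bounds we need a local approximation. Write $\approx$ for equality up to a factor $1+O(t^{2/5})$. On the hyperplane $\sum_iu_i=0$, the $N(0,sa(y))$ density is

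$$\mathcal N_{s,y}(u)=(2\pi s)^{-(d-1)/2}\Big(\prod_iy_i\Big)^{-1/2}\exp\Big(-\sum_i\frac{u_i^2}{2sy_i}\Big).$$

Let $y\in\Delta_{p/2}$, let $s$ be of order $t$, and let $|u|\le C\sqrt tL^3$. Each of the following changes $\mathcal N_{s,y}(u)$ by a factor $1+O(\sqrt tL^9)$: moving $y$ by $O(\sqrt tL^3)$, multiplying $s$ by $1+O(\sqrt tL^3)$, or moving $u$ by $O(t)$. In this range we may therefore omit the subscript $y$, and replace Riemann sums of mesh $O(t)$ by integrals, without affecting $\approx$.

**Lemma 4.** *Let $y\in\Delta_{p/2}$ and $|z-y|\le C\sqrt tL^2$, with $Rz\in\mathbb Z^d$ wherever the urn appears. If $n$ is of order $1/t$ and $|\mathbf j/n-y|\le\sqrt tL^3$, then*

$$\mathcal M_n(\mathbf j\mid z)\approx n^{1-d}\mathcal N_{1/n}(\mathbf j/n-z),\qquad\mathcal M_n^R(\mathbf j\mid z)\approx n^{1-d}\mathcal N_{1/n-1/R}(\mathbf j/n-z).\tag{14}$$

*Moreover $f(z,y;t)\approx\mathcal N_t(y-z)$ and $K(z,y)\approx\mathcal N_{t-1/R}(y-z)$. All of these estimates are uniform.*

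*Proof.* Put $u=\mathbf j/n-z$. Stirling's formula gives

$$\mathcal M_n(\mathbf j\mid z)=n^{1-d}\mathcal N_{1/n,z}(u)\exp\{O(n^{-1}+|u|+n|u|^3)\},$$

which is the first estimate in (14). Apply the same formula to the other two factors of (8), whose deviations are $-nu/(R-n)$ and $0$. Their ratio is

$$\approx\Big(\frac R{R-n}\Big)^{(d-1)/2}\exp\Big(-\frac{n^2}{2(R-n)}\sum_i\frac{u_i^2}{z_i}\Big).$$

Since $n+n^2/(R-n)=(1/n-1/R)^{-1}$, the second estimate follows. Also $\omega(\mathbf j)\approx n^{d-1}/\mathcal D_{\boldsymbol\theta}(y)$, so (9) gives $\mathcal D_{\boldsymbol\theta+\mathbf j}(y)\approx\mathcal N_{1/n}(y-\mathbf j/n)$.

In (5), the terms with $|n-2/t|>t^{-1/2}L^3$ contribute at most $e^{-cL^6}$, by (9) and (12). So do the remaining terms with $|\mathbf j/n-y|>\sqrt tL^3$, by (7), (9) and Pinsker's inequality. For each $n$ with $|n-2/t|\le t^{-1/2}L^3$, what is left of the inner sum is a Riemann sum for

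$$\int\mathcal N_{1/n-1/R}(u-z)\,\mathcal N_{1/n}(y-u)\,du=\mathcal N_{2/n-1/R}(y-z)\approx\mathcal N_{t-1/R}(y-z),$$

apart from a tail of size $e^{-cL^6}$. The right side is at least $e^{-CL^4}$, so these errors are negligible. The same computation with $1/R$ replaced by $0$ applies to (2), and (13) extends the result to general $w$. ∎

Now suppose that $y\in\Delta_{p/2}$ and $|z-y|>\sqrt tL^2$. Since $\phi(z,y)\ge|z-y|/2$,

$$\Lambda:=I(z,y)/t\ge L^4/2.\tag{15}$$

Factors of size $t^{\pm C}$ or $e^{\pm CL^2}$ are then $e^{o(\Lambda)}$, uniformly.

**Lemma 5.** *Uniformly over such $y$ and $z$ with $Rz\in\mathbb Z^d$, we have $K(z,y)\ge e^{-(1+o(1))\Lambda}$.*

*Proof.* First suppose that every nonzero coordinate of $z$ is at least $t^{1/8}$. By Lemma 3 and (12), the terms with $n\le L/t$ in the neutral series (2) for $f_0(z,y;t)$ sum to at least $t^Ce^{-\Lambda}$. There are at most $t^{-C}$ of them, so one satisfies

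$$\mathbb P(A=n)\,\mathcal M_n(\mathbf j\mid z)\,\mathcal D_{\boldsymbol\theta+\mathbf j}(y)\ge t^Ce^{-\Lambda}.$$

It suffices to show that $\mathcal M_n^R(\mathbf j\mid z)\ge e^{-o(\Lambda)}\mathcal M_n(\mathbf j\mid z)$ for this term. This is trivial if $n=0$.

Otherwise, since $\mathcal D_{\boldsymbol\theta+\mathbf j}(y)\le t^{-C}$, (7) gives $n\,\mathrm{KL}(\mathbf j/n\|z)\le2\Lambda$. We have $j_i=0$ where $z_i=0$, and $j_i\le L/t\le Rz_i$ elsewhere. So $z'=(Rz-\mathbf j)/(R-n)$ lies in $\Delta$. Bounding relative entropy by chi-square distance and then using Pinsker's inequality,

$$(R-n)\mathrm{KL}(z'\|z)\le\frac{n^2\,|\mathbf j/n-z|^2}{(R-n)t^{1/8}}\le\frac{2n}{(R-n)t^{1/8}}\,n\,\mathrm{KL}(\mathbf j/n\|z)\le Ct^{1/8}L\Lambda.$$

Now (7) and (8) give the required bound. The argument applies equally to an urn of any size in $[R/2,R]$.

For general $z$, remove from the urn all balls of colours with $0<z_i<t^{1/8}$. At most $dt^{1/8}R$ balls are removed. The proportions $\bar z$ in the smaller urn fall under the first case: their nonzero coordinates are at least $t^{1/8}$, and $|\bar z-y|\ge p/2$ because $\bar z$ has a zero coordinate.

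Any $n\le L/t$ draws avoid the removed balls with probability at least $(1-2dt^{1/8})^n=e^{-o(1/t)}$. Conditionally on this, they are draws from the smaller urn. Hence $K(z,y)\ge\exp\{-(I(\bar z,y)+o(1))/t\}$. Here $I(z,y)$ is bounded away from zero, and $I(\bar z,y)=I(z,y)+o(1)$ by uniform continuity. ∎

**Proof of Propositions 2 and 3.** We treat both at once. In the case of Proposition 3, read $G$ for $G^R$ and $0$ for $1/R$.

We may assume that $G^R(z,y)>0$. Every $\hat x$ contributing to this density lies in $\Delta_p$ and within $2\sqrt tL$ of $y$. If $\lambda>0$, then $v$ also lies within $2\sqrt tL$ of $y$. In particular $y\in\Delta_{p/2}$, and $v\in\Delta_{p/2}$ if $\lambda>0$.

*Case 1: $|z-y|\le\sqrt tL^2$.* By (14),

$$\begin{aligned}G^R(z,y)&\le(1-t^{1/3})(1+Ct^{2/5})\int\mathcal N_{1/m-1/R}(u-z)\,\mathcal N_\tau\big(y-(1-\lambda)u-\lambda v\big)\,du\\&=(1-t^{1/3})(1+Ct^{2/5})\,\mathcal N_{(1-\lambda)t-(1-\lambda)^2/R}\big(y-(1-\lambda)z-\lambda v\big).\end{aligned}$$

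For $\lambda=0$ the last Gaussian is $\approx K(z,y)$, by Lemma 4. For $\lambda>0$, Lemma 4 at the times $t$, $s-t$ and $s$ gives

$$h(z,y)\approx\frac{\mathcal N_t(y-z)\,\mathcal N_{s-t}(v-y)}{\mathcal N_s(v-z)}=\mathcal N_{(1-\lambda)t}\big(y-(1-\lambda)z-\lambda v\big).$$

Both claims follow in this case, because $t^{2/5}=o(t^{1/3})$.

*Case 2: $|z-y|>\sqrt tL^2$.* Let $y'$ be a contributing $\hat x$, or $v$ if $\lambda>0$. Then $\phi(y,y')\le C\sqrt tL$, while $\phi(z,y)\ge\sqrt tL^2/2$. The triangle inequality gives $I(z,y')=(1+O(1/L))I(z,y)$. By Proposition 1,

$$m\,\mathrm{KL}(\hat x\|z)\ge(1-\lambda)\,\frac{\kappa_r(p)+\epsilon}{\kappa_r(p)}\,\frac{I(\hat x,z)\wedge r}{t},$$

and the middle factor is at least $1+\epsilon/2$. By (7) and (8), each $\hat x$ has probability at most $t^{-C}e^{-m\mathrm{KL}(\hat x\|z)}$. The number of values of $\hat x$ and the Gaussian density are both at most $t^{-C}$. Using (15), for small $t$ we obtain

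$$G^R(z,y)\le\exp\{-(1-\lambda)(1+\epsilon/3)\min(\Lambda,r/t)\}.\tag{16}$$

For $\lambda=0$, the right side of (16) is at most $e^{-r/t}$ if $\Lambda>r/t$, and at most $K(z,y)$ otherwise, by Lemma 5. For $\lambda>0$, Lemma 3 gives

$$h(z,y)\ge t^C\exp\Big\{-\frac{I(z,y)}t-\frac{I(y,v)}{s-t}+\frac{\lambda I(z,v)}t\Big\}=e^{-(1-\lambda+o(1))\Lambda},$$

since $I(y,v)\le CtL^2$. Together with (16) and $r=\infty$, this yields $G\le h/2$. ∎

**Proof of Theorem 2.** We first check the accuracy of Algorithm 3. Condition on not stopping at step 1, and on the frequencies $z$ among $\xi_1,\dots,\xi_R$, whether or not all of these are read. The output then has density

$$G^R+\Big(1-\int G^R\Big)\frac{(K-G^R)^+}{\int(K-G^R)^+}\le G^R\vee K,$$

because $\int(K-G^R)^+\ge1-\int G^R>0$. Its total variation distance from $K(z,\cdot)$ is therefore at most $\int(G^R-K)^+$. This is at most $e^{-r/t}$, by Proposition 2 and because $\Delta$ has volume at most $1$. Averaging $\mathcal M_n^R(\mathbf j\mid z)$ over $z$ gives $\mathcal M_n(\mathbf j\mid x)$. So $K$ and step 1 together reproduce (2), and the algorithm has accuracy $r$.

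Its mean cost is always at most $R+\mathbb E[A;A>R]=O(R)$. If $x_*\ge p+\delta$ for a fixed $\delta>0$, then Algorithm 2 fails with probability $O(t^{1/3})$. In that case the mean cost is at most

$$m+O(t^{1/3}R)+\mathbb E[A;A>R]=\frac{\kappa_r(p)+\epsilon+o(1)}t.$$

Given $\epsilon$, choose $\delta$ so that $\kappa_r$ varies by at most $\epsilon$ over intervals of length $4\delta$. Read a pilot sample of size $\lceil t^{-1/2}\rceil$, with frequencies $\tilde x$. Let $p$ be the largest integer multiple of $\delta$ not exceeding $\tilde x_*-2\delta$. On fresh individuals, run Algorithm 3 if $p>0$ and Algorithm 1 otherwise. Only finitely many values of $p$ occur, so this sampler has accuracy $r$ for small $t$.

Except with probability $Ce^{-c/\sqrt t}$, we have $|\tilde x_*-x_*|\le\delta$ and hence $x_*-4\delta<p\le x_*-\delta$. On this event, $p>0$ implies $\kappa_r(p)\le\kappa_r(x_*)+\epsilon$, while $p\le0$ implies $2\le\kappa_r(x_*)+\epsilon$. Thus, uniformly in $x$,

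$$t\,\mathbb E_x[N]\le\kappa_r(x_*)+2\epsilon+o(1).$$

Let $\epsilon$ tend to zero sufficiently slowly with $t$, and use Algorithm 1 when $t$ is not small. Theorem 1 supplies the matching lower bound. ∎

**Proof of Lemma 1.** For each $y$, the Bernstein polynomials $g_n(z,y)=\sum_{\mathbf j}\mathcal M_n(\mathbf j\mid z)g(\mathbf j/n,y)$ converge to $g(z,y)$ uniformly in $z$. The sets

$$S_n=\{y:g_k(\cdot,y)\le\tfrac32g(\cdot,y)\text{ on }\Delta\text{ for all }k\ge n\}$$

therefore increase to the whole interior. The functions $z\mapsto\int_{S_n}g(z,y)\,dy$ are continuous by Scheffé's lemma, and they increase to $1$. By Dini's theorem there is a least $n$ for which this integral is at least $\frac12$ for all $z$.

Read $n$ individuals, with frequencies $\hat x$, and draw $Y\sim g(\hat x,\cdot)$. If $Y\in S_n$, return it with probability $\frac12$. The returned value has subprobability density $\tilde g=\frac12g_n\mathbf 1_{S_n}\le\frac34g$, whose mass lies in $[\frac14,\frac12]$.

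If nothing is returned, start again with fresh individuals and the target $(g-\tilde g)/(1-\int\tilde g)$, which satisfies the same hypotheses. The value returned within $k$ rounds has a density that is at most $g(x,\cdot)$ and has mass at least $1-(\frac34)^k$. Let $k\to\infty$. ∎

The conditions in this proof can be checked on a countable dense set of $z$. The sampler therefore depends measurably on any parameter on which $g$ does.

**Proof of Theorem 3.** (i) The pair $(N_t,Y_t)$ is an exact sampler. Apply Theorem 1 at the times $1/n$, then the Borel–Cantelli lemma and the monotonicity of $N_t$.

(ii) For $i\ge2$, a *step of type $i$* starts from a known value $Y_s=v$ and produces $Y_t$ at $t=\lambda_is$, where $\lambda_i=1-1/i$. Let $p$ be the largest integer multiple of $1/i$ not exceeding $v_*-1/i$. If $p>0$, run Algorithm 2 on fresh individuals with $\lambda=\lambda_i$, $\epsilon=1/i$ and $r=\infty$. If $p\le0$, declare a failure and put $G=0$. After a failure, use Lemma 1 and further fresh individuals to sample from $(h-G)/(1-\int G)$.

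For each $i$ there are finitely many values of $p$. So for small $t$, Proposition 3 and Lemma 3 show that this residual is continuous and strictly positive in $z$. The step then has output density exactly $h(x,\cdot)$, for every $x\in\Delta$.

Suppose that $x_*\ge3/i$ and $\sqrt tL\le1/i$. If $|v-x|$ and $|\hat x-x|$ are at most $\frac12\sqrt tL$ and $|\zeta|\le\sqrt tL$, then $p>0$ and Algorithm 2 can fail only at its last line. When $v$ has the law of $X_s$, these three conditions hold except with probability $Ce^{-cL^2}$, by (10), Hoeffding's inequality and the Gaussian tail bound. So for small $t$ the step fails with probability at most $2t^{1/3}$, uniformly in such $x$.

Choose a strictly decreasing sequence $s_i\le2^{-i}$ such that both conclusions hold for steps of type $i$ whenever $t\le s_i$, and such that

$$\sum_{l\ge0}(\lambda_i^ls_i)^{1/3}\le2^{-i}.\tag{17}$$

Put $t_0=s_2$ and generate $Y_{t_0}$ from $f(x,\cdot\,;t_0)$ by Lemma 1. From $t_{k-1}$ take a step of the type $i$ for which $s_{i+1}<t_{k-1}\le s_i$, arriving at $t_k$. Then $t_k\to0$, the type $i$ tends to infinity, and $t_k/t_{k-1}\to1$.

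By the Markov property and (6), the skeleton $(Y_{t_k})$ has the correct law. Given the skeleton, the rest of the path consists of bridges and a final segment whose laws do not involve $x$, and we generate these from auxiliary randomness. For $t\in[t_k,t_{k-1})$, with $t_{-1}=\infty$, let $N_t$ be the total number of individuals read up to the generation of $Y_{t_k}$. This defines a path sampler.

Let $x_*>0$. By (17) and the Borel–Cantelli lemma, almost surely only finitely many steps fail, and each of these reads finitely many individuals. Every other step reads

$$\big\lceil(\kappa(p)+1/i)(1/t_k-1/t_{k-1})\big\rceil$$

individuals. Here $p\to x_*$, because $Y_{t_k}\to x$. The rounding is negligible, because $1/t_k-1/t_{k-1}=1/(it_k)\ge2^i/i$. Summing over $k$ and using the continuity of $\kappa$ gives $t_kN_{t_k}\to\kappa(x_*)$. Since $t_k/t_{k-1}\to1$, the limit holds as $t\to0$. ∎

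**Proof of Theorem 4.** In the graph with $n$ leaves, Jensen's inequality shows that the mean number $M$ of lines, as a function of backward time, satisfies $M'\le\frac12(1+\sigma)M-\frac12M^2$. The mean number of roots is therefore at most $(1+\sigma)/(1-e^{-(1+\sigma)t/2})$, for every $n$. The same bound holds for the graph with infinitely many leaves, and hence for $\mathbb E_\mu[N^\star]$.

The graph and $\xi_1,\dots,\xi_k$ determine whether a further individual will ever be requested, so $N^\star$ is a stopping time. Revealing the independent root types in an adaptive order does not change their law. By de Finetti's theorem the output $Y^\star$ has the law of $\mu_t$, and almost surely $Y^\star(\{e\})>0$ if and only if some leaf has type $e$.

We claim that, for any initial measure, some leaf has type $e$ if and only if Algorithm 4 reads an individual of type $e$. Necessity holds because mutation does not produce $e$.

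For sufficiency, consider the moment at which such an individual is read. The recursion has followed a path from a leaf to this root. At each branching on the path there are two possibilities. If the path takes the incoming line, then $e$ is inherited because $\chi(e)=1$. If it takes the continuing line, then the incoming type has already been refused, so $e$ is again inherited. The leaf therefore has type $e$, which proves the claim. In particular $\mu_t(\{e\})=0$ almost surely when the initial measure is $\mu$.

Let $\mu'=u\mu+(1-u)\delta_e$. On the event that none of $\xi_1,\dots,\xi_k$ equals $e$, the restriction of $\mathbb P_{\mu'}$ to $\mathcal F_k$ is $u^k\mathbb P_\mu$. For any exact sampler $(N,Y)$ we have $Y(\{e\})=0$ almost surely under $\mathbb P_\mu$, and so

$$\begin{aligned}\mathbb E_\mu[u^N]&=\mathbb P_{\mu'}\big(\xi_1,\dots,\xi_N\ne e,\ Y(\{e\})=0\big)\\&\le\mathbb P_{\mu'}\big(Y(\{e\})=0\big)=\mathbb P_{\mu'}\big(Y^\star(\{e\})=0\big)\\&=\mathbb P_{\mu'}(\xi_1,\dots,\xi_{N^\star}\ne e)=\mathbb E_\mu[u^{N^\star}].\end{aligned}$$

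Finally $(1-u^N)/(1-u)\uparrow N$ as $u\uparrow1$, which gives the inequality between the means. ∎
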